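\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle_{P}}
\newcommand{\define}{\coloneqq}
\newcommand{\Ts}{T_{\rm s}}
\newcommand{\Ti}{T_{\rm i}}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{pfof}[1]{\vspace{1ex}\noindent{\itshape Proof of #1:}\hspace{0.5em}}{\hfill$\square$\vspace{1ex}}

\title{\bf A Short Proof of Low-Gain Stability for Projected Integral Control of Discrete-Time Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Simpson-Porco's damped projected integral controller for nonlinear discrete-time plants with constant disturbances and convex input constraints. His low-gain theorem concerns smooth Lipschitz plants which are uniformly exponentially stable under constant inputs. It gives local exponential stability of the closed loop when the equilibrium input-to-error map, composed with the feedback gain, is strongly monotone and Lipschitz, the integral time constant exceeds an explicit threshold, and the damping parameter is small. We prove this theorem, with the same threshold and the same uniformity in the disturbance, by one induction showing that a box around the equilibrium shrinks in a fixed number of steps. No converse Lyapunov theorem, linearization, or matrix inequality is used, and the differentiability assumptions turn out to be unnecessary. A nonsmooth example illustrates the result.
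\end{abstract}

\section{Introduction}\label{Sec:Introduction}

A basic principle of regulator tuning is that a stable plant will tolerate integral feedback, provided that the feedback acts in the right direction and acts slowly. For a stable linear plant with DC gain matrix $G_0$ and an integral gain matrix $K$, the right direction means that $-G_0K$ is Hurwitz. This is Davison's condition \cite{Davison}; see \cite{PK} for discrete time. Continuous-time nonlinear versions appear in \cite{DL,SP-CT}, and input constraints are treated by projection in \cite{LW}.

For discrete-time nonlinear plants with convex input constraints, the principle was established by Simpson-Porco \cite[Thm.~3.1]{SP}. He encodes the regulation goal as a variational inequality, uses a damped forward-backward iteration as the controller, and replaces Davison's condition by strong monotonicity.

The existing routes to such a result follow two patterns. The first is to build a composite Lyapunov function, as in \cite{SP} and \cite[Prop.~8.1]{BCS}. In \cite{SP} this takes a parameter-dependent converse Lyapunov theorem, bounds on the increments of two Lyapunov functions, and an asymptotic definiteness argument for a $2\times2$ matrix. The converse theorem and the increment bound for the plant are deferred to an extended version. The second is to compare the slow and fast errors over one time step, as in the recent operator-theoretic theory of Carnevale \emph{et al.} \cite[Thm.~1]{CBSNC}. That theory assumes that the plant moves closer to its equilibrium \emph{at every step}, in a fixed inner-product norm and on a forward-invariant set. Exponential stability permits overshoot, so to recover the theorem of \cite{SP} in this way one must first construct such a norm, with constants uniform in the disturbance, and then localize the argument. Both routes therefore begin by converting the stability assumption into a one-step certificate.

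\smallskip
\emph{Contributions:} We show that this conversion can be skipped. We wait a fixed number $N$ of steps, long enough for the plant to settle under a constant input, and compare the closed loop over those steps with the loop in which the controller state is frozen. A single induction then proves the theorem of \cite{SP} in full (Theorem~\ref{Thm:Main}). The only facts used without proof are Banach's fixed-point theorem and two textbook properties of projections. Of the regularity assumed in \cite{SP} we need only Lipschitz continuity. The admissible range of the damping parameter is explicit, and stability is global on the constrained state space when the plant is globally exponentially stable, uniformly in its constant inputs.

The underlying ideas are classical. Freezing a slow variable is a standard device \cite{Desoer}, and closeness of trajectories on finite intervals is the basis of the two-time-scale theory of Teel, Moreau, and Ne\v{s}i\'c \cite{TMN}. Asking for decrease only after several steps is the idea of \cite{AP,GLW}, and our boxes are sublevel sets of a weighted maximum, as in small-gain theory \cite{JMW}. The controller and the deviation coordinate below come from \cite{SP}. What we add is the short argument that combines these ideas.

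\smallskip
\emph{Notation:} The Euclidean norm is $\|\cdot\|_2$. For $P\succ0$ we write $\inner{a}{b}=a^{\sf T}Pb$, with associated norm $\|\cdot\|_P$. The $k$-fold iterate of a map $S$ is $S^k$.

\section{Problem Formulation}\label{Sec:Problem}

\subsection{The Plant and Standing Assumptions}

The plant, with sampling period $\Ts>0$, is
\begin{equation}\label{Eq:Plant}
x_{k+1}=f(x_k,u_k,w),\qquad e_k=h(x_k,u_k,w).
\end{equation}
Here $x_k\in\mathcal{X}\subseteq\real^n$ is the state, $u_k\in\mathcal{U}\subseteq\real^m$ is the input, $e_k\in\real^p$ is the error, and $w\in\mathcal{W}$ is a constant disturbance. The sets $\mathcal{X},\mathcal{U},\mathcal{W}$ are convex, and we assume the following.
\begin{itemize}
\item[(A1)] The maps $f$ and $h$ are Lipschitz in $(x,u)\in\mathcal{X}\times\mathcal{U}$, uniformly in $w$.
\item[(A2)] There is a map $\pi_x:\mathcal{U}\times\mathcal{W}\to\mathcal{X}$, Lipschitz in $u$ uniformly in $w$, with $f(\pi_x(u,w),u,w)=\pi_x(u,w)$.
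\item[(A3)] These equilibria are uniformly exponentially stable. That is, there are $M\geq1$, $\rho\in(0,1)$, and $r\in(0,\infty]$ such that, for every constant $(u,w)\in\mathcal{U}\times\mathcal{W}$, each solution with $x_0\in\mathcal{X}$ and $\|x_0-\pi_x(u,w)\|_2\leq r$ stays in $\mathcal{X}$ and obeys
\[
\|x_k-\pi_x(u,w)\|_2\leq M\rho^k\|x_0-\pi_x(u,w)\|_2.
\]
\end{itemize}
These are the assumptions of \cite{SP}, with (A3) written out and with all conditions on derivatives removed. The steady-state error produced by a constant input is
\[
\pi(u,w)\define h(\pi_x(u,w),u,w).
\]

\subsection{The Constrained Regulation Goal}

The input must remain in a closed convex set $\mathcal{C}\subseteq\mathcal{U}$. It is generated as $u=K\eta$ from a controller state $\eta\in\real^p$, so the admissible controller states form the closed convex set
\[
\Gamma\define\{\eta\in\real^p \mid K\eta\in\mathcal{C}\},
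\]
which, as in \cite{SP}, is taken to be non-empty. Given $P\succ0$, the goal is to settle at a point $\bar\eta\in\Gamma$ whose error $\bar e=\pi(K\bar\eta,w)$ satisfies
\begin{equation}\label{Eq:VI}
\inner{\bar e}{\eta-\bar\eta}\geq0\qquad\text{for all }\eta\in\Gamma.
\end{equation}
When $\bar\eta$ is interior to $\Gamma$, this says that $\bar e=0$.

\subsection{The Forward-Backward Operator}

Let $\Proj$ be the nearest-point projection onto $\Gamma$ in the norm $\|\cdot\|_P$. It is nonexpansive in this norm, and a point $\nu\in\Gamma$ equals $\Proj(y)$ if and only if $\inner{y-\nu}{\eta-\nu}\leq0$ for all $\eta\in\Gamma$ \cite[Chps.~3--4]{BC}. The main hypothesis concerns the map $F_w(\eta)\define\pi(K\eta,w)$.
\begin{itemize}
\item[(M)] There are $P\succ0$ and $\mu,L>0$ such that, for all $\eta,\eta'\in\Gamma$ and $w\in\mathcal{W}$,
\begin{align*}
\inner{F_w(\eta)-F_w(\eta')}{\eta-\eta'}&\geq\mu\|\eta-\eta'\|_P^2,\\
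\|F_w(\eta)-F_w(\eta')\|_P&\leq L\|\eta-\eta'\|_P.
\end{align*}
\end{itemize}
The next fact is standard \cite[Thm.~12.1.2]{FP}; we include its proof.

\smallskip
\begin{proposition}[\bf Forward-Backward Contraction]\label{Prop:FB}
Assume (M), and let $0<\alpha<2\mu/L^2$. There is $c\in(0,1)$ such that, for every $w\in\mathcal{W}$, the map
\[
\Phi(\eta)\define\Proj(\eta-\alpha F_w(\eta))
\]
is $c$-Lipschitz on $\Gamma$ in $\|\cdot\|_P$. It has a unique fixed point $\bar\eta\in\Gamma$, and this point satisfies \eqref{Eq:VI}.
\end{proposition}

\begin{pfof}{Proposition \ref{Prop:FB}}
Dropping the nonexpansive projection and expanding the square gives
\[
\|\Phi(\eta)-\Phi(\eta')\|_P^2\leq(1-2\alpha\mu+\alpha^2L^2)\|\eta-\eta'\|_P^2.
\]
The factor is less than $1$, so it is at most $c^2$ for some $c\in(0,1)$. Banach's theorem on the closed set $\Gamma$ yields $\bar\eta$. The characterization of $\Proj$, with $y=\bar\eta-\alpha\bar e$ and $\nu=\bar\eta$, is \eqref{Eq:VI}.
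\end{pfof}

\section{The Closed Loop and Its Low-Gain Stability}\label{Sec:Main}

\subsection{The Damped Projected Integral Controller}

The controller of \cite{SP} has an integral time constant $\Ti>0$ and a damping parameter $\lambda\in(0,1)$, and reads
\begin{equation}\label{Eq:DPI}
\begin{aligned}
\eta_{k+1}&=(1-\lambda)\eta_k+\lambda\Proj\big(\eta_k-\tfrac{\Ts}{\Ti}e_k\big),\\
u_k&=K\eta_k.
\end{aligned}
\end{equation}
By convexity, \eqref{Eq:DPI} keeps $\eta_k$ in $\Gamma$. As in \cite{SP}, we study the closed loop on $\mathcal{Z}\define\mathcal{X}\times\Gamma$. We write $z=(x,\eta)$ and use the norm $\|z\|\define\|x\|_2+\|\eta\|_P$.

\subsection{Low-Gain Stability}

\begin{theorem}[\bf Low-Gain Stability]\label{Thm:Main}
Assume (A1)--(A3) and (M), and let $\Ti>\Ts L^2/(2\mu)$. There is $\lambda^\star\in(0,1)$ such that, for all $\lambda\in(0,\lambda^\star)$ and all $w\in\mathcal{W}$, the closed loop \eqref{Eq:Plant}, \eqref{Eq:DPI} has an exponentially stable equilibrium $\bar z=(\bar x,\bar\eta)\in\mathcal{Z}$ satisfying \eqref{Eq:VI}. Precisely, there are $\delta\in(0,\infty]$, $C>0$, and $\theta\in(0,1)$, independent of $w$, such that
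\[
z_k\in\mathcal{Z},\qquad \|z_k-\bar z\|\leq C\theta^k\|z_0-\bar z\|,\qquad k\geq0,
\]
whenever $z_0\in\mathcal{Z}$ and $\|z_0-\bar z\|\leq\delta$. If $r=\infty$ in (A3), one may take $\delta=\infty$.
\end{theorem}
\smallskip

The mechanism is as follows. Suppose that $\eta_0$ is within $R$ of $\bar\eta$ and that the plant is within $\varepsilon R$ of its steady state. If $\varepsilon$ is small, then even at the peak of the plant's overshoot the controller is aiming at a point strictly closer than $R$ to $\bar\eta$. If $\lambda$ is small too, the controller moves so little in $N$ steps that the plant has time to settle. After $N$ steps, both bounds have improved.

\begin{pfof}{Theorem \ref{Thm:Main}}
We proceed in three steps.

\emph{Step \#1 --- Equilibrium and Constants:} Fix $w$, put $\alpha\define\Ts/\Ti<2\mu/L^2$, and take $c$ and $\bar\eta$ from Proposition~\ref{Prop:FB}. On $\mathcal{Z}$ define the frozen loop $S$, the plant deviation $\xi$, and the controller's target $\tau$ by
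\begin{align*}
S(z)&\define(f(x,K\eta,w),\,\eta),\\
\xi(z)&\define x-\pi_x(K\eta,w),\\
\tau(z)&\define\Proj(\eta-\alpha h(x,K\eta,w)).
\end{align*}
By (A1) and (A2), these maps have a common Lipschitz constant $\ell\geq3$ which does not depend on $w$ or $\lambda$. The closed loop is
\begin{equation}\label{Eq:Loop}
z_{k+1}=S(z_k)+\lambda\,(0,\ \tau(z_k)-\eta_k).
\end{equation}
At the point $(\pi_x(K\eta,w),\eta)$, which lies at distance $\|\xi(z)\|_2$ from $z$, the map $\tau$ takes the value $\Phi(\eta)$. Hence $\bar z\define(\pi_x(K\bar\eta,w),\bar\eta)$ is an equilibrium satisfying \eqref{Eq:VI}, and
\begin{equation}\label{Eq:Target}
\|\tau(z)-\bar\eta\|_P\leq c\|\eta-\bar\eta\|_P+\ell\|\xi(z)\|_2,\qquad z\in\mathcal{Z}.
\end{equation}
Choose an integer $N\geq1$ with $M\rho^N\leq\tfrac14$, and set
\begin{equation}\label{Eq:Constants}
\varepsilon\define\frac{1-c}{4M\ell},\qquad \lambda^\star\define\frac{\varepsilon}{4\ell^{N+1}}.
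\end{equation}
Neither depends on $w$. Let $\lambda\in(0,\lambda^\star)$ and put $q\define1-\lambda(1-c)/2\in(\tfrac12,1)$.

\medskip
\emph{Step \#2 --- Shrinking a Box:} For $R\geq0$ let
\[
\mathcal{B}_R\define\{z\in\mathcal{Z}\mid \|\eta-\bar\eta\|_P\leq R,\ \|\xi(z)\|_2\leq\varepsilon R\}.
\]
We claim that \emph{if $z_0\in\mathcal{B}_R$ and $2M\varepsilon R\leq r$, then $z_N\in\mathcal{B}_{qR}$.} By (A3), the frozen trajectory $\hat z_k\define S^k(z_0)$ stays in $\mathcal{Z}$ and satisfies $\|\xi(\hat z_k)\|_2\leq M\rho^k\varepsilon R$. We show by induction, for $k=0,\dots,N$, that $z_k\in\mathcal{Z}$ and
\begin{equation}\label{Eq:Induction}
\|\eta_k-\bar\eta\|_P\leq R,\qquad\|z_k-\hat z_k\|\leq\lambda(\ell^k-1)R.
\end{equation}
This is clear for $k=0$. Suppose it holds for some $k\leq N$. Since $\xi$ is $\ell$-Lipschitz and $\lambda\ell^{N+1}\leq\varepsilon/4$,
\begin{equation}\label{Eq:Fast}
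\|\xi(z_k)\|_2\leq(M\rho^k+\tfrac14)\varepsilon R\leq2M\varepsilon R.
\end{equation}
The right side is at most $r$, so $x_{k+1}\in\mathcal{X}$ by (A3), and thus $z_{k+1}\in\mathcal{Z}$. Substituting \eqref{Eq:Fast} into \eqref{Eq:Target} gives
\[
\|\tau(z_k)-\bar\eta\|_P\leq cR+2M\ell\varepsilon R\leq\tfrac{1+c}{2}R.
\]
As $\eta_{k+1}=(1-\lambda)\eta_k+\lambda\tau(z_k)$, it follows that
\begin{equation}\label{Eq:Slow}
\|\eta_{k+1}-\bar\eta\|_P\leq(1-\lambda)R+\lambda\tfrac{1+c}{2}R=qR.
\end{equation}
Both $\eta_k$ and $\tau(z_k)$ are within $R$ of $\bar\eta$, so \eqref{Eq:Loop} and $\ell\geq3$ give
\[
\|z_{k+1}-\hat z_{k+1}\|\leq\ell\|z_k-\hat z_k\|+2\lambda R\leq\lambda(\ell^{k+1}-1)R.
\]
This closes the induction. Now \eqref{Eq:Slow} with $k=N-1$ gives $\|\eta_N-\bar\eta\|_P\leq qR$, and \eqref{Eq:Fast} with $k=N$ gives $\|\xi(z_N)\|_2\leq\varepsilon R/2\leq\varepsilon qR$. The claim is proved.

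\medskip
\emph{Step \#3 --- Iterating:} Let $z_0\in\mathcal{Z}$ with $\|z_0-\bar z\|\leq\delta\define r/(2M\ell)$, and put $R\define(\ell/\varepsilon)\|z_0-\bar z\|$. Then $2M\varepsilon R\leq r$, and $z_0\in\mathcal{B}_R$ because $\xi(\bar z)=0$. Step \#2 therefore gives $z_{jN}\in\mathcal{B}_{q^jR}$ for all $j\geq0$. For any $k$, let $j=\lfloor k/N\rfloor$ and apply \eqref{Eq:Induction} and \eqref{Eq:Fast} to the trajectory starting from $z_{jN}$. Since $x_k-\bar x=\xi(z_k)-\xi(\bar x,\eta_k)$ and $\|\xi(\bar x,\eta_k)\|_2\leq\ell\|\eta_k-\bar\eta\|_P$, we obtain
\begin{align*}
\|z_k-\bar z\|&\leq\|\xi(z_k)\|_2+(\ell+1)\|\eta_k-\bar\eta\|_P\\
&\leq(2M\varepsilon+\ell+1)q^jR\leq2\ell q^jR.
\end{align*}
Finally $q^j\leq2q^{k/N}$, so the theorem holds with $C=4\ell^2/\varepsilon$ and $\theta=q^{1/N}$.
\end{pfof}

The following remarks are not needed for Theorem~\ref{Thm:Main}.

\smallskip
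\begin{remark}[\bf Region of Attraction]
Let $r<\infty$. The proof shows that the whole box $\mathcal{B}_R$ with $R=r/(2M\varepsilon)$ is attracted to $\bar z$. It also remains valid for any smaller $\varepsilon>0$, with $\lambda^\star$ reduced as in \eqref{Eq:Constants}. If $\Gamma$ is bounded, we can thus arrange that $R$ exceeds its diameter. The region of attraction then contains every $z\in\mathcal{Z}$ with $\|\xi(z)\|_2\leq r/(2M)$. \hfill$\square$
\end{remark}

\smallskip
\begin{remark}[\bf Other Domain Conventions]
(i) Suppose that the plant is also defined outside $\mathcal{X}$, that (A3) is read without the requirement that solutions stay in $\mathcal{X}$, and that $\bar x$ is interior to $\mathcal{X}$. Step \#2 invokes (A3) only for frozen solutions which stay within $(2M^2\varepsilon+\ell)R$ of $\bar x$, and these lie in $\mathcal{X}$ when $R$ is small. Local exponential stability therefore holds with the same $\lambda^\star$, although $\delta$ may now depend on $w$.

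(ii) One may also allow $\eta_0\notin\Gamma$, provided that $K\eta_0\in\mathcal{U}$. Put $\Gamma'\define\{\eta\mid K\eta\in\mathcal{U}\}$, replace $\mathcal{Z}$ by $\mathcal{X}\times\Gamma'$, and choose $\ell$ for this set. Then $\Phi$ is $\ell(\ell+1)$-Lipschitz on $\Gamma'$. Comparing $\eta$ with $\Proj(\eta)$ gives $\|\Phi(\eta)-\bar\eta\|_P\leq c\,b(\eta)$, where
\[
b(\eta)\define\|\eta-\bar\eta\|_P+\tfrac{\ell(\ell+1)}{c}\|\eta-\Proj(\eta)\|_P.
\]
The function $b$ is convex, lies between $\|\eta-\bar\eta\|_P$ and a constant multiple of it, and equals $\|\eta-\bar\eta\|_P$ on $\Gamma$, where $\tau$ takes its values. The proof goes through with $b(\eta)$ in place of $\|\eta-\bar\eta\|_P$, after adjusting $C$ and $\delta$. \hfill$\square$
\end{remark}

\section{Example: A Nonsmooth Plant with Overshoot}\label{Sec:Example}

Take $\mathcal{X}=\mathcal{U}=\mathcal{W}=\real$, $\mathcal{C}=[0,1]$, and
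\[
x_{k+1}=u_k-2\max\{x_k-u_k,0\},\qquad e_k=x_k-w.
\]
Here $\pi_x(u,w)=u$. Under a constant input, a positive deviation $x-u$ doubles in size and changes sign, while a non-positive deviation vanishes in one step. Hence (A1)--(A3) hold with $M=4$, $\rho=\tfrac12$, and $r=\infty$. The plant is not differentiable at any equilibrium, so \cite[Thm.~3.1]{SP} does not apply. It also fails the one-step assumption of \cite[Thm.~1]{CBSNC} near its equilibria, for every norm on $\real$.

With $K=P=1$ we have $F_w(\eta)=\eta-w$, so (M) holds with $\mu=L=1$. For each $\Ti>\Ts/2$ and all sufficiently small $\lambda$, Theorem~\ref{Thm:Main} shows that the equilibrium $\bar x=\bar\eta=\Proj(w)$ is globally exponentially stable on $\real\times[0,1]$. For $\Ti=\Ts$ one may take $c=\tfrac12$ and $\ell=N=4$, which gives $\lambda^\star=2^{-19}$. This small value reflects the factor $\ell^{N+1}$ in \eqref{Eq:Constants}, which we have not tried to improve. The bound of \cite{CBSNC} has no such factor, and is better suited to tuning when its assumptions hold.

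\section{Conclusions}\label{Sec:Conclusion}

The low-gain theorem of \cite{SP} follows from the forward-backward contraction and one induction over a finite horizon. The argument uses the exponential stability of the plant directly, in the form in which it is assumed, and needs only Lipschitz regularity. A natural next question is whether additional plant information can be used in the same argument to obtain a practical bound on the damping parameter.

\end{document}
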